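\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\mathrm{poly}}

\title{Quadratic Programming with One Quadratic Matrix Constraint via Matrix Pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem (QP1QMC) of minimizing the largest eigenvalue, or any
other eigenvalue, of a quadratic function of an $n\times k$ matrix subject to
one quadratic matrix inequality or equation. No convexity is assumed. For
$k=1$ and an inequality this is the problem (QP1QC), for which Hsia, Lin and
Sheu showed that infeasibility, unboundedness and unattainability can all be
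detected in polynomial time. For $k>1$ the standard SDP relaxation is not
tight. We prove that the optimal value is nevertheless determined by a single
matrix pencil. Without any regularity condition, feasibility, boundedness, the
exact value and nearly optimal solutions are computable in polynomial time,
with both $n$ and $k$ part of the input. In contrast, deciding attainability
is NP-hard. It follows that, of the six systems of two quadratic matrix
(in)equalities, the three containing a strict inequality are polynomially
decidable and the other three are NP-hard.
\end{abstract}

{\bf Keywords}: Quadratic matrix inequality, matrix pencil, S-lemma, inertia,
Slater condition, attainability, simultaneously diagonalizable via congruence.

\section{Introduction}

Nonconvex quadratic optimization is NP-hard in general. Its best known
tractable case is the problem (QP1QC), which has one quadratic constraint. This
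paper concerns the analogue in which the unknown is a matrix
$X\in\R^{n\times k}$ and the constraint is matrix valued:
\[
{\rm (QP1QMC)}:\quad v_j=\inf\ \lambda_j(F(X))\quad{\rm s.t.}\quad
G(X)\preceq0\quad(\mbox{or } G(X)=0),
\]
where
\[
F(X)=X^TAX-f^TX-X^Tf+C,\qquad G(X)=X^TBX-g^TX-X^Tg+D.
\]
Here $A,B,C,D$ are real symmetric matrices, $f,g\in\R^{n\times k}$,
eigenvalues are numbered increasingly, and $1\le j\le k$. The main case is
$j=k$.

The objective includes the squared spectral norm $\|MX-M'\|_2^2$. The
constraint includes $X^TJX=J$ for any symmetric $J$, Riccati-type inequalities
with an indefinite quadratic term, and rank bounds (a matrix $X_1$ has rank at
most $r$ exactly when $X_1^TX_1=X_2^TX_2$ for some $X_2$ with $r$ rows). Some
problems of this kind are treated in \cite{FT} by heuristics for
rank-constrained semidefinite programming (SDP).

For $k=1$ the theory is complete. The classical results assume one or both of
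the following conditions.
\\[5pt]
\textbf{Primal Slater Condition}: $G(X_0)\prec0$ for some $X_0$.
\\[5pt]
\textbf{Dual Slater Condition}: $A+\sigma B\succ0$ for some $\sigma\ge0$.
\\[5pt]
Under the first, the S-lemma \cite{PT} shows that the SDP relaxation is tight.
Hsia, Lin and Sheu \cite{HLS} dispensed with both. They used the positive
semidefinite members of a matrix pencil to recognize infeasible, unbounded and
unattainable instances in polynomial time. Xia, Wang and Sheu \cite{XWS}
treated an equality constraint, for which the S-lemma has an exception when
$B=0$. Wang, Sheu and Nguyen \cite{WSN} recently completed the solvability
theory of the six systems
\begin{equation}\label{six}
F(X)\star0,\qquad G(X)\mathbin{\#}0,\qquad \star,\#\in\{\prec,\preceq,=\},
\end{equation}
again for $k=1$.

For $k>1$ the constraint involves $k(k+1)/2$ scalar quadratic functions, so
algorithms for few quadratics \cite{GP} are polynomial only for fixed $k$. The
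SDP relaxation can be wrong by a factor $k$ (Example \ref{ex:gap}). Beck's
quadratic matrix programs \cite{Beck} have scalar trace constraints, and a
trace objective under the single matrix constraint $X^TX=I$ is already NP-hard
\cite{Shu}. The matrix S-lemmas of data-driven control \cite{WCET} decide
whether \emph{every} solution of one matrix inequality satisfies another. That
is the case $j=1$. Whether two matrix inequalities have a \emph{common}
solution is the case $j=k$.

Let $N=n+k$, let $\pi=[\,0\ \ I_k\,]$, and put
\[
P=\begin{bmatrix}A&-f\\-f^T&C\end{bmatrix},\qquad
Q=\begin{bmatrix}B&-g\\-g^T&D\end{bmatrix},\qquad P_t=P-t\,\pi^T\pi .
\]
We write $[X;I]$ for stacked blocks, $\Nul(M)$ for the null space of $M$, and
$\nu(M)$ for its number of negative eigenvalues. With $Z=[X;I]$ we have
$F(X)-tI=Z^TP_tZ$ and $G(X)=Z^TQZ$. Our main results (Theorems
\ref{thm:S}, \ref{thm:poly} and \ref{thm:hard}) are as follows.
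\\[5pt]
{\it If $G(X)\preceq0$ is feasible, then $v_j<t$ if and only if
$\sup_{\sigma\ge0}\lambda_j(P_t+\sigma Q)<0$. For rational data and either
kind of constraint, one can decide feasibility and boundedness, compute $v_j$
exactly, and find a feasible point of value below any given rational $t>v_j$,
all in polynomial time. Deciding whether $v_k$ is attained is NP-hard. A system
(\ref{six}) is polynomially decidable if it contains a strict inequality, and
NP-hard otherwise.}
\\[5pt]
Thus one scalar multiplier still suffices. The positive semidefinite pencil of
\cite{HLS} is replaced by the members of the pencil with fewer than $j$
negative eigenvalues.

The closest earlier results are homogeneous. Li and Sze \cite{LS} found the
largest dimension of a complex subspace on which two Hermitian forms vanish,
in terms of the inertia of their pencil. Amer \cite{Amer} reduced the same
question for two quadratic forms over a field to one form over the rational
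function field. The first formula of Theorem \ref{thm:pencil} is a real,
one-sided relative of these results, and the pairing of eigenvalues in its
proof follows the idea of \cite[Lemma 2.7]{LS}. For (QP1QMC) the subspace must
in addition be the range of some $[X;I]$. This requirement is the source of a
parity obstruction for equality constraints, and of the NP-hardness.

Section 2 describes the feasible set without a Slater point. Section 3 proves
the results on pencils, which Section 4 uses to solve (QP1QMC). Section 5
treats attainability, and Section 6 concludes.

\section{(QP1QMC) without Primal Slater Condition}

The inequality $G(X)\preceq0$ holds if and only if $G(X)+Y^TY=0$ for some
$Y\in\R^{(N+1)\times k}$. Introducing $Y$ replaces $(P_t,Q)$ by
$(P_t\oplus0,\ Q\oplus I_{N+1})$, and the new coordinates lie in $\Nul(\pi)$.
It therefore suffices to study the equation $G(X)=0$.

Let $Q$ have $p$ positive and $q$ negative eigenvalues. By changing the sign of
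$G$, or by introducing $Y$ if $Q=0$, we may assume $p\ge q$ and $p\ge1$. Call
$Q$ \emph{split} if $p=q$. An equation obtained from an inequality is never
split. Fix a nonsingular $S$ with
\[
S^TQS=\diag(I_p,-I_q,0).
\]
For rational $Q$ we take $S$ to be a rational matrix times a diagonal matrix of
square roots of positive rationals.

A subspace is \emph{isotropic} if the form $Q$ vanishes on it. The range of
$Z=S[Z_+;Z_-;Z_0]$ is isotropic exactly when $Z_+^TZ_+=Z_-^TZ_-$, that is, when
$Z_+=R[Z_-;0]$ for an orthogonal $p\times p$ matrix $R$. The maximal isotropic
subspaces are therefore
\[
W_R=\{S[R[y;0];\,y;\,w]\mid y\in\R^q,\ w\in\R^{N-p-q}\}.
\]
We say that $V$ has \emph{type} $\varepsilon\in\{+1,-1\}$ if $V\subseteq W_R$
for some $R$ with $\det R=\varepsilon$. We use two classical facts.
\begin{itemize}
\item[(T1)] An isotropic subspace has both types, unless $Q$ is split and the
dimension of the subspace modulo $\Nul(Q)$, namely $\rank Z_-$, equals $p$. In
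that case $R$ is unique and the type is the sign of $\det(Z_+Z_-^T)$.
\item[(T2)] Let $Q$ be split. The codimension of $W_R\cap W_{R'}$ in $W_R$ is
$\rank(R-R')$, which is even exactly when $\det R=\det R'$. Hence a
$Q$-reflection $x\mapsto x-2u(u^TQx)/(u^TQu)$ interchanges the types: the image
of $W_R$ meets $W_R$ in the hyperplane $\{x\in W_R\mid u^TQx=0\}$.
\end{itemize}
The types of a feasible $X$ are those of the range of $[X;I]$. A type is
\emph{admissible} if some feasible $X$ has it.

\begin{lem}\label{lem:feas}
The equation $G(X)=0$ is feasible if and only if $q+\dim\pi\Nul(Q)\ge k$.
Suppose it is feasible. If $Q$ is not split, or if $B\ne0$, both types are
admissible. If $B=0$, all feasible points have the same types.
\end{lem}

\begin{proof}
Let $X$ be feasible and let $V$ be the range of $[X;I]$. The dimension of $V$
modulo $\Nul(Q)$ is at most $q$, and $\pi$ is injective on $V\cap\Nul(Q)$. This
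proves necessity.

Conversely, form $Z$ from $k$ columns of $S$ so that $\det\pi Z\neq0$, taking
$\dim\pi\Nul(Q)$ of them from $\Nul(Q)$. At most $q$ other columns are used.
Each such column $u$ can therefore be given its own unused column $u'$ of $S$
on which $Q$ has the opposite sign. Replace these columns one at a time by
$u+u'$ or $u-u'$. The old value of $\det\pi Z$ is the average of the two new
values, so one choice does not decrease $|\det\pi Z|$. In the end $Z^TQZ=0$,
and $[X;I]=Z(\pi Z)^{-1}$ defines a feasible $X$.

If $Q$ is not split, (T1) gives both types. Let $Q$ be split. If $B\ne0$, choose
$u\in\Nul(\pi)$ with $u^TQu\ne0$. The $Q$-reflection in $u$ maps $[X;I]$ to some
$[X';I]$, and (T2) applies. If $B=0$ and both $X$ and $X+\Delta$ are feasible,
then $g^T\Delta+\Delta^Tg=0$. Hence
$\left[\begin{smallmatrix}I&s\Delta\\0&I\end{smallmatrix}\right]$ preserves $Q$
for every $s$, and the dimension in (T1) is constant along $X+s\Delta$. If it
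is less than $p$, both types occur throughout. Otherwise $R$ is continuous in
$s$, so $\det R$ is constant.
\end{proof}

In particular, $G(X)\preceq0$ is feasible if and only if
$\nu(Q)+\dim\pi\Nul(Q)\ge k$. The next lemma takes the place of a Slater point.
Put $H(w)=\|w\|^2I_p-2ww^T$, choose $l\in\{2p,2p+1\}$ with
$(-1)^l=\varepsilon$, and define the polynomial map
\begin{equation}\label{Phi}
\Phi_\varepsilon(w_1,\dots,w_l,Y_-,Y_0)=
S\begin{bmatrix}H(w_1)\cdots H(w_l)[Y_-;0]\\
\|w_1\|^2\cdots\|w_l\|^2\,Y_-\\ Y_0\end{bmatrix}\in\R^{N\times k},
\end{equation}
whose arguments are unconstrained.

\begin{lem}\label{lem:dense}
The image of $\Phi_\varepsilon$ consists of all $N\times k$ matrices whose range
is isotropic of type $\varepsilon$. If $\varepsilon$ is admissible, the matrices
with $\det\pi Z\ne0$ are dense in this image.
\end{lem}

\begin{proof}
The orthogonal matrices of determinant $\varepsilon$ are exactly the products of
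$l$ reflections $H(w_i)/\|w_i\|^2$. If some $w_i=0$, the range of (\ref{Phi})
lies in $\Nul(Q)$ and has both types. This proves the first claim. If
$\varepsilon$ is admissible, $\det\pi\Phi_\varepsilon$ is a nonzero polynomial,
so it is nonzero on a dense set of arguments.
\end{proof}

\section{New Results on Matrix Pencil}

In this section $P$ is any symmetric $N\times N$ matrix, $Q$ is as above, and
$1\le j<N$. Let $\lambda_{\max}(P|V)$ be the maximum of $x^TPx$ over the unit
vectors of $V$. Define
\begin{gather*}
m^\varepsilon(P)=\min\{\lambda_{\max}(P|V)\mid
V\mbox{ is isotropic of type }\varepsilon,\ \dim V=j\},\\
\alpha(P)=\sup_{\sigma\in\R}\lambda_j(P+\sigma Q),\qquad
\beta(P)=\inf_{\sigma\in\R}\lambda_{j+1}(P+\sigma Q).
\end{gather*}
The minimum is over a compact set, and is $+\infty$ if that set is empty.

Call $P$ \emph{generic} if $\det(P+\sigma Q)$ has degree $p+q$ in $\sigma$ and
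simple roots. We first record the simplest case of the canonical form of a
symmetric pencil \cite{Uhlig}.

\begin{lem}\label{lem:gen}
Generic matrices are dense. For rational $P,Q$ and $\delta>0$, a rational
generic matrix within distance $\delta$ of $P$ can be found in polynomial time.
If $P$ is generic, there are real coordinates $w_i,x_i,y_i$ and complex
coordinates $z_1,\dots,z_h$ on $\R^N$ in which the form $P+\sigma Q$ is
\begin{equation}\label{canon}
\sum_ic_iw_i^2+\sum_i(\sigma-a_i)x_i^2+\sum_i(b_i-\sigma)y_i^2
+\sum_{i=1}^h\im\big((\mu_i+\sigma)z_i^2\big),
\end{equation}
with $c_i\neq0$ and $\im\mu_i>0$.
\end{lem}

\begin{proof}
Take a generic $P_0$ that is diagonal in a basis diagonalizing $Q$. Consider
$\det(P+sP_0+\sigma Q)$ as a polynomial of degree $p+q$ in $\sigma$. The product
of its leading coefficient and its discriminant is a polynomial in $s$ of
degree at most $2N^2$, and is nonzero for large $s$. So among any $2N^2+1$ small
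values of $s$, one makes $P+sP_0$ generic.

For generic $P$, the degree condition says that $P$ is nondegenerate on
$\Nul(Q)$. Diagonalizing it there gives the first sum. On the $P$-orthogonal
complement of $\Nul(Q)$, the form $Q$ is nondegenerate and the pencil has simple
eigenvalues. Its complex eigenvectors are mutually orthogonal for the bilinear
forms $P$ and $Q$, so each satisfies $u^TQu\ne0$. Real eigenvectors, scaled so
that $u^TQu=\pm1$, give the two middle sums. If $Pu=\mu Qu$ with $\im\mu>0$,
scale $u$ so that $u^TQu=1/(2\sqrt{-1})$. The form then takes the value
$\im((\mu+\sigma)z^2)$ at the real vector $zu+\bar z\bar u$.
\end{proof}

\begin{thm}\label{thm:pencil}
We have $\min(m^+,m^-)=\alpha$. If $Q$ is not split, then $m^+=m^-$. If $Q$ is
split, then $\max(m^+,m^-)=\max(\alpha,\beta)$.
\end{thm}

\begin{proof}
The second claim follows from (T1), and the Courant--Fischer theorem gives
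$m^\pm\ge\alpha$. When $P$ is replaced by $P+\Delta$, each of
$m^\pm,\alpha,\beta$ changes by at most $\|\Delta\|$, and by exactly $t$ if
$\Delta=tI$. It therefore suffices to prove three implications for generic $P$,
the last two for split $Q$:
\begin{itemize}
\item[(a)] if $\alpha<0$, then $\min(m^+,m^-)<0$;
\item[(b)] if $\alpha<0$ and $\beta<0$, then $\max(m^+,m^-)<0$;
\item[(c)] if $\max(m^+,m^-)<0$, then $\beta\le0$.
\end{itemize}
Let $c$ be the number of negative $c_i$ in (\ref{canon}). Then
\begin{equation}\label{count}
\nu(P+\sigma Q)=c+h+|\{i\mid a_i>\sigma\}|+|\{i\mid b_i<\sigma\}|.
\end{equation}

To prove (a), note that (\ref{count}) is at least $j$ for all $\sigma$. Take the
$c$ coordinate vectors $w_i=1$ with $c_i<0$, and the $h$ vectors
$z_i=\sqrt{-1}$. On each of them $Q$ is zero and $P$ is negative. If $c+h\ge j$,
keep any $j$ of them. Otherwise let $r=j-c-h$. Letting $\sigma\to\pm\infty$
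shows that there are at least $r$ numbers $a_i$ and at least $r$ numbers $b_i$.
Order them so that $a_1>a_2>\cdots$ and $b_1<b_2<\cdots$. Then
\[
a_i>b_{r+1-i}\qquad(i=1,\dots,r),
\]
since otherwise (\ref{count}) at $\sigma=a_i$ would be at most
$c+h+(i-1)+(r-i)<j$. So $Q$ is zero and $P$ is negative on the vector
$x_i=y_{r+1-i}=1$. We now have $j$ vectors supported on disjoint blocks. They
span an isotropic subspace on which $P$ is negative definite.

To prove (b), suppose first that the pencil has a real eigenvalue. Changing the
sign of the corresponding coordinate $x_i$ or $y_i$ is a $Q$-reflection that
preserves $P$. By (T2), it turns the subspace from (a) into one of the other
type. If there is no real eigenvalue, then $h=p$, and $\beta<0$ gives
$c+h\ge j+1$. In (a) we can then omit one vector $z_i=\sqrt{-1}$. The resulting
subspace has both types by (T1).

To prove (c), suppose that $\beta>0$. Since $\alpha<0$, every $P+\sigma Q$ is
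nonsingular with exactly $j$ negative eigenvalues. So there are no coordinates
$x_i,y_i$, we have $\R^N=\Nul(Q)\oplus\mathbb{C}^p$, and $j=c+p$. Let $P$ be
negative definite on a $j$-dimensional subspace of $W_R$, and write
$W_R=\Nul(Q)\oplus W'$ with $W'\subseteq\mathbb{C}^p$. As $P$ has only $c$
negative eigenvalues on $\Nul(Q)$, it is negative definite on the
$p$-dimensional real space $W'$.

Fix $0\ne z\in W'$ and $\sigma\in\R$, and put $u_i=z_i/(\mu_i+\sigma)$. For
$z'\in W'$, the product of $u$ and $z'$ in the form $P+\sigma Q$ is
$\im\sum_iz_iz_i'$, which vanishes because $W'$ is isotropic. On $\mathbb{C}^p$
this form has signature $(p,p)$, and it is negative definite on $W'$. It is
therefore positive at $u$:
\[
\im\sum_i\frac{z_i^2}{\mu_i+\sigma}>0\qquad\mbox{for all }\sigma\in\R.
\]
As $T\to\infty$, the integrals $\int_{-T}^Td\sigma/(\mu_i+\sigma)$ all tend to
the same negative multiple of $\sqrt{-1}$. Integration thus gives
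$\operatorname{Re}\sum_iz_i^2<0$, so $z\notin\R^p$. Hence $W_R$ meets the fixed
maximal isotropic subspace $\Nul(Q)\oplus\R^p$ in codimension $p$. By (T2) this
determines $\det R$. So $m^+$ and $m^-$ cannot both be negative.
\end{proof}

Part (b) of the next result is Yuan's lemma \cite{Yuan} when $j=1$.

\begin{cor}\label{cor:ineq}
Let $P,Q$ be any symmetric $N\times N$ matrices and let $1\le j\le N$.
\begin{itemize}
\item[(a)] $\min\{\lambda_{\max}(P|V)\mid \dim V=j,\ Q\preceq0\mbox{ on }V\}
=\sup_{\sigma\ge0}\lambda_j(P+\sigma Q)$.
\item[(b)] $P$ and $Q$ are negative definite on a common $j$-dimensional
subspace if and only if $\nu((1-\theta)P+\theta Q)\ge j$ for all
$\theta\in[0,1]$.
\end{itemize}
\end{cor}

\begin{proof}
We first observe that
\begin{equation}\label{slack}
\sup_{\sigma\ge0}\lambda_j(P+\sigma Q)<0\iff
\sup_{\sigma\in\R}\lambda_j\big((P+\sigma Q)\oplus\sigma I_{N+1}\big)<0 .
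\end{equation}
For $\sigma\ge0$ the two matrices have the same negative eigenvalues. A negative
upper bound extends by continuity to $\sigma\ge-\eta$ for some $\eta>0$. For
$\sigma\le-\eta$, the eigenvalue on the right is at most $-\eta$. This proves
(\ref{slack}).

If both sides hold, Theorem \ref{thm:pencil} gives a $j$-dimensional subspace on
which $Q\oplus I$ vanishes and $P\oplus0$ is negative definite. It projects
injectively onto a subspace of $\R^N$ on which $Q\preceq0$ and $P\prec0$.
Shifting $P$ by multiples of $I$ gives ``$\le$'' in (a). The Courant--Fischer
theorem gives ``$\ge$'', and also necessity in (b). For sufficiency in (b), apply
(a) to $P+\eta I$ and $Q+\eta I$ with $\eta>0$ small.
\end{proof}

\section{Solving (QP1QMC) via Matrix Pencils}

We begin with an S-lemma for matrix unknowns, which assumes only feasibility.

\begin{thm}\label{thm:S}
Suppose that (QP1QMC) is feasible, and let $t\in\R$.
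\begin{itemize}
\item[(a)] For the constraint $G(X)\preceq0$, we have $v_j<t$ if and only if
$\sup_{\sigma\ge0}\lambda_j(P_t+\sigma Q)<0$.
\item[(b)] For the constraint $G(X)=0$, we have $v_j<t$ if and only if
$m^\varepsilon(P_t)<0$ for an admissible type $\varepsilon$. If both types are
admissible, in particular if $B\ne0$, this means
$\sup_{\sigma\in\R}\lambda_j(P_t+\sigma Q)<0$.
\end{itemize}
\end{thm}

\begin{proof}
We prove (b) first. Let $X$ be feasible of type $\varepsilon$ with
$\lambda_j(F(X))<t$. Then $P_t$ is negative definite on a $j$-dimensional
subspace of the range of $[X;I]$, so $m^\varepsilon(P_t)<0$.

Conversely, let $U\in\R^{N\times j}$ have isotropic range of admissible type
$\varepsilon$, with $U^TP_tU\prec0$. Pad $U$ with zero columns to an $N\times k$
matrix. By Lemma \ref{lem:dense}, arbitrarily close to it there is a $Z$ with
$Z^TQZ=0$ and $\det\pi Z\ne0$. If $Z$ is close enough, $\nu(Z^TP_tZ)\ge j$.
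Define $X$ by $[X;I]=Z(\pi Z)^{-1}$. Then $G(X)=0$, and $F(X)-tI$ is congruent to
$Z^TP_tZ$. Hence $\lambda_j(F(X))<t$.

The last statement of (b) follows from Lemma \ref{lem:feas} and Theorem
\ref{thm:pencil}. For (a), pass to the equation $G(X)+Y^TY=0$, which is not
split, and use (\ref{slack}).
\end{proof}

With a Slater point, Theorem \ref{thm:S} becomes a duality theorem. For $k=1$,
formula (\ref{dual}) below is the usual dual SDP, and (\ref{bdd}) is the
criterion of \cite[Theorem 5]{HLS}.

\begin{cor}\label{cor:dual}
For the constraint $G(X)\preceq0$, under the primal Slater condition,
\begin{equation}\label{dual}
v_j=\sup\{t\mid \nu(P_t+\sigma Q)<j\mbox{ for some }\sigma\ge0\},
\end{equation}
and the supremum is attained if finite. With $A_\sigma=A+\sigma B$, the problem
is bounded below if and only if some $\sigma\ge0$ satisfies
\begin{equation}\label{bdd}
\nu(A_\sigma)+\rank[\,A_\sigma\ \ f+\sigma g\,]-\rank A_\sigma<j .
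\end{equation}
\end{cor}

\begin{proof}
Here $\nu(Q)\ge k$, so $\lambda_j(P_t+\sigma Q)\to-\infty$ as
$\sigma\to\infty$. The supremum in Theorem \ref{thm:S}(a) is thus attained, and
$v_j\ge t$ holds exactly when $\nu(P_t+\sigma Q)<j$ for some $\sigma\ge0$.

For fixed $\sigma$, the number $\nu(P_t+\sigma Q)$ is nondecreasing in $t$.
Eliminating the nonsingular part of $A_\sigma$ leaves a block
$\left[\begin{smallmatrix}0&K\\K^T&C'-tI\end{smallmatrix}\right]$, where
$\rank K$ is the difference of ranks in (\ref{bdd}). Once $C'-tI\succ0$, this
block has exactly $\rank K$ negative eigenvalues. So the left side of
(\ref{bdd}) equals $\min_t\nu(P_t+\sigma Q)$.
\end{proof}

\begin{exam}\label{ex:gap}
Let $n=k=j$, $F(X)=X^Te_1e_1^TX$ and $G(X)=I-X^TX\preceq0$. Then $v_k=1$. For a
uniformly random orthogonal $X$, the mean of $F(X)$ is $I/k$ and $G(X)=0$. The
SDP relaxation sees only first and second moments, so its value is at most
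$1/k$. In contrast, $\nu(P_t+\sigma Q)=k-1$ at $t=\sigma=1$, so (\ref{dual})
certifies the true value.
\end{exam}

\begin{exam}
Let $n=k=1$, $F(x)=-x^2$ and $G(x)=2x=0$. Then $\alpha(P_t)\le-1$ for every $t$,
although $v_1=0$. This is the exception found in \cite{XWS}. Only one type is
admissible, and the value is detected by $\beta$: we have $\beta(P_t)<0$ exactly
when $t>0$.
\end{exam}

We now turn to complexity in the Turing model. Rational feasible points need not
exist, as $x^2=2$ shows. A solution will therefore be given as a rational
expression in square roots of rationals, which can be evaluated to any number of
digits in polynomial time.

\begin{thm}\label{thm:poly}
For rational data and either kind of constraint, the following can be done in
polynomial time: deciding whether (QP1QMC) is infeasible or unbounded below;
otherwise computing $v_j$ as a real algebraic number; and, given a rational
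$t>v_j$, finding a feasible $X$ with $\lambda_j(F(X))<t$. Every system
(\ref{six}) containing a strict inequality is decidable in polynomial time.
\end{thm}

\begin{proof}
We may assume that the constraint is an equation. We use two standard facts
\cite{BPR}. Algebraic numbers of polynomial degree and bit size can be compared
and approximated in polynomial time. Cylindrical algebraic decomposition takes
polynomial time when the number of variables is fixed. Below, $\poly$ denotes a
polynomial in the input length.

\emph{Step 1: feasibility.} Lemma \ref{lem:feas} decides feasibility. In its
construction, choose the signs from approximate determinants, losing at most a
factor $2$ each time. The result is $S$ times a matrix with entries $0,\pm1$, so
its types are read from (T1). The lemma then identifies the admissible types.
Applying a rational $Q$-reflection if necessary, we obtain for each admissible
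type a matrix $Z^1$ of that type with $|\det\pi Z^1|\ge2^{-\poly}$.

\emph{Step 2: two thresholds.} The inertia of $P_t+\delta I+\sigma Q$ is
determined by the signs of the coefficients of its characteristic polynomial.
These are polynomials of degree at most $N$ in the three variables
$t,\delta,\sigma$. Moreover,
\begin{align*}
\alpha(P_t)<0&\iff\exists\delta>0\ \forall\sigma:\ \nu(P_t+\delta I+\sigma Q)\ge j,\\
\beta(P_t)<0&\iff\exists\sigma:\ \nu(P_t+\sigma Q)\ge j+1 .
\end{align*}
Both conditions are open and monotone in $t$. They therefore read $t>t_\alpha$
and $t>t_\beta$, where $t_\alpha,t_\beta\in[-\infty,\infty]$ can be computed
exactly in polynomial time. By Theorems \ref{thm:pencil} and \ref{thm:S},
$v_j=t_\alpha$ if both types are admissible or if $t_\beta\le t_\alpha$. In the
remaining case $v_j$ is $t_\alpha$ or $t_\beta$, and Step 3 decides which.

\emph{Step 3: an isotropic subspace.} Let $t>t_\alpha$ be rational. As in Step 2,
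find a rational $\delta>0$ with $\alpha(P_t)<-2\delta$, and also with
$\beta(P_t)<-2\delta$ if $t>t_\beta$. By Lemma \ref{lem:gen}, find a rational
generic $P'$ with $P_t\preceq P'\preceq P_t+2\delta I$. The proof of Theorem
\ref{thm:pencil} gives $U\in\R^{N\times j}$ with
\[
U^TQU=0,\qquad U^TP'U=-I .
\]
If $Q$ is split and $t>t_\beta$, it gives such a $U$ of each type. Each column is
built from a rational vector or from at most two eigenvectors, with a bounded
number of square roots. So its entries have polynomial degree and bit size.

The type of $U$ is in question only if $Q$ is split and exactly $p$ columns lie
outside $\Nul(Q)$. These columns lie in a rational complement of $\Nul(Q)$ of
polynomial bit size, and their least singular value is at least
$\|P'\|^{-1/2}$. Hence the determinant in (T1) has absolute value at least
$2^{-\poly}$, and approximation gives its sign.

In the case left open in Step 2, apply this to a rational
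$t\in(t_\alpha,t_\beta)$. Exactly one type has $m^\varepsilon(P_t)<0$, namely the
type of $U$. Thus $v_j=t_\alpha$ if that type is admissible, and $v_j=t_\beta$
otherwise. For the same reason, for any rational $t>v_j$ this step produces a
$U$ of an admissible type $\varepsilon$.

\emph{Step 4: a feasible matrix.} Let $Z^0$ be $U$ padded with zero columns, and
take $Z^1$ of type $\varepsilon$ from Step 1. For $Z=Z^0$ and $Z=Z^1$, find the
orthogonal $R$ of determinant $\varepsilon$ that minimizes $\|Z_+-R[Z_-;0]\|_F$,
using rational approximations of $Z_\pm$. This takes one singular value
decomposition \cite{Ume}. The exact minimum is zero, so the residual is as small
as the approximation error. Factor $R$ into $l$ reflections by Householder's
method, and round. We obtain rational arguments $\xi^0,\xi^1$ of polynomial size
such that
\[
Z(s)=\Phi_\varepsilon\big((1-s)\xi^0+s\xi^1\big)
\]
has two properties. The leading $j\times j$ block of $Z(0)^TP_tZ(0)$ is
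$\preceq-I/2$, and $\chi(s)=\det\pi Z(s)$ satisfies $|\chi(1)|\ge2^{-\poly}$.

The coefficients of $Z(s)$ are bounded by $2^{\poly}$. So that block remains
negative definite on an interval $[0,\eta]$ with $\eta=2^{-\poly}$. The degree
of $\chi$ is at most $e=k(2l+1)$. Lagrange interpolation at the points
$s_i=i\eta/e$, $0\le i\le e$, gives
\[
|\chi(1)|\le(e+1)(e/\eta)^e\max_i|\chi(s_i)| .
\]
Hence $|\chi(s_i)|\ge2^{-\poly}$ for some $i$, which we find by approximation.
Then $[X;I]=Z(s_i)(\pi Z(s_i))^{-1}$ defines an exactly feasible $X$ with
$\lambda_j(F(X))<t$. The only irrational numbers in this expression are the
square roots in $S$, and the bound on $\chi(s_i)$ allows its evaluation in
polynomial time.

Finally, $F\prec0$ is solvable together with $G\preceq0$, or with $G=0$, exactly
when $v_k<0$. The system $F\prec0$, $G\prec0$ is decided by Corollary
\ref{cor:ineq}(b) with $j=k$, because the ranges of the matrices $[X;I]$ are
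dense among the $k$-dimensional subspaces.
\end{proof}

The matrix theory also has a consequence for ordinary quadratic inequalities
with a parameter: for two convex constraints, affine decision rules lose
nothing.

\begin{cor}
Let $\varphi(x,u)$ and $\psi(x,u)$ be quadratic functions that are convex in
$x$, with $\varphi+\psi$ strictly convex in $x$. Suppose that for every $u$ some
$x$ satisfies $\varphi(x,u)\le0$ and $\psi(x,u)\le0$. Then $x$ can be chosen as
an affine function of $u$.
\end{cor}

\begin{proof}
Let $P,Q$ be the matrices of $\varphi,\psi$ in the variables $(x,u,1)$, and let
$k=\dim u+1$. For $\sigma>0$ we have $A+\sigma B\succ0$ and
$\min_x(\varphi+\sigma\psi)\le0$ for all $u$. So the Schur complement of
$A+\sigma B$ in $P+\sigma Q$ is negative semidefinite, and
$\lambda_k(P+\sigma Q)\le0$. By Corollary \ref{cor:ineq}(a), $P$ and $Q$ are
negative semidefinite on a common $k$-dimensional subspace. Since $A+B\succ0$,
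it meets $\Nul(\pi)$ only in $0$, so it is the range of some $[X;I]$. Take
$x=X[u;1]$.
\end{proof}

\section{Attainability with and without SDC}

Let $j=k$. Under the dual Slater condition a feasible (QP1QMC) attains its
value, because $k\lambda_k(F(X))\ge\operatorname{tr}(F(X)+\sigma G(X))$ on the
feasible set and the right side is coercive. In general, after subtracting
$v_kI$ from $F$, we must decide whether
\begin{equation}\label{weak}
F(X)\preceq0,\qquad G(X)\preceq0
\end{equation}
has a solution. Equivalently, we seek a subspace $V$ on which $P$ and $Q$ are
negative semidefinite and $\pi:V\to\R^k$ is bijective. We use two elementary
facts about a symmetric $M$ that is negative semidefinite on $V$.
\begin{itemize}
\item[(F1)] $\dim(V\cap\Nul(M))\ge\dim V-\nu(M)$.
\item[(F2)] If $x\in V$ and $x^TMx=0$, then $x^TMy=0$ for all $y\in V$.
\end{itemize}

Suppose first that $P$ and $Q$ are simultaneously diagonalizable via congruence
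(SDC). Their common null space $K$ can be removed by passing to $\R^N/K$ and
$\R^k/\pi K$. So let $M(\theta)=(1-\theta)P+\theta Q$ be diagonal in a basis
$s_1,\dots,s_N$, with diagonal entries $m_i(\theta)\not\equiv0$. Put
\[
I_\theta=\{i\mid m_i(\theta)=0\},\qquad d_\theta=\max\{0,\ k-\nu(M(\theta))\}.
\]

\begin{thm}\label{thm:sdc}
In this situation, (\ref{weak}) is solvable if and only if
$\lambda_k(M(\theta))\le0$ on $[0,1]$ and there is an index set $I$ such that
$(\pi s_i)_{i\in I}$ is a basis of $\R^k$ and
\begin{equation}\label{rado}
|I_\theta\cap I|\ge d_\theta\quad(0\le\theta\le1),\qquad
|I_\theta\setminus I|\ge d_\theta\quad(0<\theta<1).
\end{equation}
\end{thm}

\begin{proof}
Let $V$ be a solution. The eigenvalue condition follows from the
Courant--Fischer theorem. By the Cauchy--Binet formula, there is a set $I$ such
that $(\pi s_i)_{i\in I}$ is a basis and $V$ projects bijectively onto the
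coordinates in $I$. The space $V_\theta=V\cap\Nul(M(\theta))$ is supported on
$I_\theta$, and $\dim V_\theta\ge d_\theta$ by (F1). This gives the first
inequality. If $0<\theta<1$, then $P$ and $Q$ both vanish on $V_\theta$, so $V$
is $Q$-orthogonal to $V_\theta$ by (F2). As $Q$ is nondegenerate on the
coordinates in $I_\theta$, the projection of $V$ to them has dimension at most
$|I_\theta|-d_\theta$. This gives the second inequality.

Conversely, add $k$ coordinates with $m_i=\theta$ and $k$ with $m_i=1-\theta$,
all in $\Nul(\pi)$. The numbers $d_\theta$ do not change, and a solution of the
enlarged problem projects to a solution of the original one. Now both
inequalities in (\ref{rado}) hold on all of $[0,1]$. Each $I_\theta$ contains at
least $d_\theta$ indices of each sign of slope. This follows from
$\nu(M(\theta'))\ge k$ at nearby $\theta'\in[0,1]$, and at the endpoints from the
added coordinates.

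Let $a_\pm$ and $b_\pm$ count the indices of each sign of slope in
$I_\theta\cap I$ and in $I_\theta\setminus I$. Then
\[
\min(a_+,b_-)+\min(a_-,b_+)=\min(a_++a_-,\ b_++b_-,\ a_++b_+,\ a_-+b_-)
\ge d_\theta .
\]
So $I_\theta$ contains $d_\theta$ disjoint pairs $i\in I$, $i'\notin I$ with
opposite slopes. Rescale so that $m_{i'}=-m_i$. As in Lemma \ref{lem:feas},
replace each paired $s_i$ by $s_i\pm s_{i'}$ so that the images under $\pi$
remain a basis. These $d=\sum_\theta d_\theta$ new vectors span a space $V_0$ on
which $P$ and $Q$ vanish.

Let $L$ be the span of all unpaired basis vectors. It is orthogonal to $V_0$ for
both forms. On $L$, the number of negative eigenvalues of $M(\theta)$ is
$\nu(M(\theta))-(d-d_\theta)\ge k-d$. By Corollary \ref{cor:ineq}(b), $P$ and $Q$
are negative definite on a nonempty open set of $(k-d)$-dimensional subspaces
$V'\subseteq L$. The determinant of $\pi$ on $V_0\oplus V'$ is a polynomial in a
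basis of $V'$, and it is nonzero at the unpaired vectors $s_i$, $i\in I$. It is
therefore nonzero somewhere in that open set, and there $V_0\oplus V'$ is a
solution.
\end{proof}

The sets $I_\theta$ are disjoint, so the $k$-element sets satisfying
(\ref{rado}), if there are any, are the bases of a matroid. Given a rational
diagonalizing basis, Theorem \ref{thm:sdc} can thus be checked in polynomial time
by intersecting two matroids \cite{Sch}. Without SDC, a Jordan chain can force
the same choice to be made in three matroids at once. This leads to the
following result.

\begin{thm}\label{thm:hard}
Solvability is NP-hard for each of the three systems (\ref{six}) that contain no
strict inequality. For either kind of constraint, deciding whether $v_k$ is
attained is NP-hard, even if the primal Slater condition holds and $v_k=0$.
\end{thm}

\begin{proof}
We reduce from three-dimensional matching \cite{GJ}. We are given triples
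$\tau_1,\dots,\tau_r\in\{1,\dots,m\}^3$, and ask whether some $m$ of them differ
pairwise in every coordinate. We may assume that $r>m$ and that every value
occurs in every coordinate.

Let $\R^{2r}$ be the sum of the coordinate planes
$\Pi_i=\operatorname{span}(e_i,e_i')$, $1\le i\le r$. Let $J$ interchange $e_i$
and $e_i'$, and let $T$ act on $\Pi_i$ as multiplication by the integer $i$. For
$\ell=1,2,3$ define a surjection $L_\ell:\R^{2r}\to\R^m\oplus\R^{r-m}$ as
follows. It sends $e_i$ to the unit vector of $\R^m$ numbered $\tau_i(\ell)$, and
$e_i'$ to $(1,i,\dots,i^{r-m-1})\in\R^{r-m}$. A \emph{selection} is a subspace
spanned by one of $e_i,e_i'$ for each $i$. By the Vandermonde determinant,
$L_1,L_2,L_3$ are all bijective on a selection exactly when the triples with
$e_i$ selected form a matching of size $m$.

On vectors $x=(x_1,x_2,x_3)\in(\R^{2r})^3$, define $P$, $Q$ and $\pi$ by
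\begin{align*}
x^T(P+\sigma Q)x&=2x_1^T(\sigma I-T)Jx_3+x_2^T(\sigma I-T)Jx_2+2x_2^TJx_3,\\
\pi x&=(L_1x_1,L_2x_2,L_3x_3).
\end{align*}
A rational change of basis turns $\pi$ into $[\,0\ \ I_k\,]$, so this defines $F$
and $G$ with $n=k=3r$. The pencil is the direct sum of the blocks
\[
\begin{bmatrix}0&0&\sigma-i\\0&\sigma-i&1\\ \sigma-i&1&0\end{bmatrix}\otimes
\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad i=1,\dots,r.
\]
Hence $Q$ has signature $(k,k)$, and so has $P+\sigma Q$ for
$\sigma\notin\{1,\dots,r\}$. At the remaining points,
\begin{equation}\label{crit}
\nu(P+iQ)=k-1,\qquad\Nul(P+iQ)=\Pi_i\times0\times0 .
\end{equation}

\emph{The value is zero.} The primal Slater condition holds because $\nu(Q)=k$,
and $G(X)=0$ is feasible by Lemma \ref{lem:feas}. By (\ref{dual}) and
(\ref{crit}), $v_k\ge0$ for the inequality, and hence also for the equation. Let
$t>0$. Since $\pi$ is injective on $\Nul(P+iQ)$, we have $\nu(P_t+iQ)\ge k+1$, so
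$\beta(P_t)<0$. Also $\lambda_k(P_t+\sigma Q)$ is negative for all $\sigma$ and
tends to $-\infty$ as $|\sigma|\to\infty$, so $\alpha(P_t)<0$. Theorems
\ref{thm:pencil} and \ref{thm:S} give $v_k=0$ for both kinds of constraint.

\emph{A matching gives a solution of $F(X)=G(X)=0$.} Let $\Sigma$ be its
selection. It is $T$-invariant and $J$ vanishes on it. So $P$ and $Q$ vanish on
$\Sigma\times\Sigma\times\Sigma$, and $\pi$ is bijective there.

\emph{A solution of (\ref{weak}) gives a matching.} Let $V$ be the corresponding
subspace, and put
\begin{gather*}
V_1=\{x_1\mid x\in V,\ x_2=x_3=0\},\qquad V_2=\{x_2\mid x\in V,\ x_3=0\},\\
V_3=\{x_3\mid x\in V\}.
\end{gather*}
Their dimensions add up to $3r$. We show that all three are the same selection.

By (F1) and (\ref{crit}), $V_1$ contains a nonzero $u_i\in\Pi_i$ for each $i$.
Since $\pi$ is injective on $V$, the map $L_1$ is injective on $V_1$. Hence
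$V_1=\operatorname{span}(u_1,\dots,u_r)$, and $L_1$ is bijective on it.

The form $Q$ vanishes at $(u_i,0,0)$, so (F2) gives $u_i^TJx_3=0$ for all
$x_3\in V_3$. Thus $V_3\subseteq\operatorname{span}(u_1',\dots,u_r')$, where
$0\ne u_i'\in\Pi_i$ and $u_i^TJu_i'=0$. Since $L_3V_3=\R^r$, equality holds and
$L_3$ is bijective on $V_3$.

It follows that $\dim V_2=r$. Any $x\in V$ with $\pi x=(0,y,0)$ has $x_3=0$, so
$L_2$ maps $V_2$ onto $\R^r$, and is bijective there. Evaluating $Q$ and $P$ on
vectors with $x_3=0$ shows that $J$ and $-TJ$ are negative semidefinite on $V_2$.
So is $(iI-T)J$, which has $r-1$ negative eigenvalues and null space $\Pi_i$. By
(F1), $V_2$ contains a nonzero $w_i\in\Pi_i$. Both $w_i^TJw_i$ and
$-i\,w_i^TJw_i$ are nonpositive, so $w_i^TJw_i=0$. Thus $w_i$ is a multiple of
$e_i$ or $e_i'$, and $V_2$ is a selection.

Finally, take $x=(x_1,w_i,0)$ and $y=(y_1,y_2,u_i')$ in $V$. The matrix
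$(iI-T)J$ annihilates $\Pi_i$. Hence $x^T(P+iQ)x=0$, and (F2) gives
\[
0=x^T(P+iQ)y=w_i^TJu_i' .
\]
Within $\Pi_i$, the line through $w_i$ is its own $J$-orthogonal complement. So
$u_i'$, and then $u_i$, is a multiple of $w_i$. Thus $V_1=V_2=V_3$ is a selection
on which $L_1,L_2,L_3$ are all bijective, and it gives a matching.

Each of the three systems is therefore solvable if and only if a matching
exists. As $v_k=0$, the same holds for attainment.
\end{proof}

The last example shows that Theorem \ref{thm:poly} does not extend to two matrix
constraints unless P${}={}$NP.

\begin{exam}
Let $n=k$, $\Delta=\diag(1,\dots,k)$ and $a\in\mathbb{Z}^k$, and let $\mathbf{1}$
be the all-ones vector. Consider
\[
\min\ \lambda_k(X^Taa^TX+\mathbf{1}\mathbf{1}^T)\quad{\rm s.t.}\quad
X^TX\succeq I,\quad X^T\Delta X\preceq\Delta .
\]
Taking determinants shows that both constraints hold with equality. So $X$ is
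orthogonal and commutes with $\Delta$, that is, $X=\diag(s)$ with
$s\in\{\pm1\}^k$. The objective is the largest eigenvalue of
$\left[\begin{smallmatrix}\|a\|^2&a^Ts\\a^Ts&k\end{smallmatrix}\right]$. It is at
least $\max(\|a\|^2,k)$, with equality exactly when $a^Ts=0$. Computing the
optimal value thus solves the partition problem \cite{GJ}.
\end{exam}

\section{Conclusions}

The matrix pencil method extends from vector unknowns to matrix unknowns, where
the SDP relaxation is no longer tight. For an arbitrary instance of (QP1QMC), it
decides infeasibility and unboundedness, and computes the exact value and nearly
optimal solutions, in polynomial time. Of the three undesired cases considered in
\cite{HLS}, only unattainability becomes intractable. It is a matroid
intersection condition when the homogenized pencil at the optimal value is SDC,
and it is NP-hard in general. We have not determined whether attainability belongs
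to NP, and we have not studied the floating-point behavior of the algorithm.

\end{document}
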